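# A Short Proof of the Excess Risk Bound for the Sparse Support Matrix Machine, with a Corrected Confidence Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sparse Support Matrix Machine (SSMM) of Zheng et al. classifies matrices by minimizing a hinge loss under nuclear norm and $\ell_1$ norm constraints. Its statistical guarantee is an excess risk bound for independent samples with standard Gaussian inputs. Such bounds are usually assembled from symmetrization, the contraction principle, a concentration inequality and Gordon's theorem. In this paper we give a short proof for any fixed Lipschitz loss, including the hinge loss with a fixed offset. It compares a maximizer with an independent copy of itself, and its only external ingredient is Slepian's lemma. We obtain the published leading constant at every sample size and confidence level, with the confidence term multiplied by $8Lc$, where $L$ is the Lipschitz constant and $c$ is the smaller constraint radius. A correction is unavoidable: the published inequality is false for some very small failure probabilities, and the factor must grow linearly in $c$. We also recover the published inequality unchanged when $Lc\le 1/8$ and, by a supplementary argument, when the failure probability exceeds a threshold that is exponentially small in the dimensions.

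*Keywords:* Classification; Support matrix machine; Excess risk; Gaussian comparison

## 1. Introduction

Images and multichannel signals come in the form of matrices, and a classifier can benefit from respecting this form. Luo et al. [2] did so by penalizing the nuclear norm of the regression matrix. Zheng et al. [1] added an $\ell_1$ penalty for feature selection and called the resulting model SSMM. Their main theoretical result, Theorem 2 of [1], bounds the excess risk of SSMM for Gaussian inputs. Their other theorem, on convergence of the solver, is adapted from the splitting literature and is not considered here.

Risk bounds of this type [3–5] rest on the method of Rademacher averages [6]. A concentration inequality reduces the problem to an expectation. Symmetrization introduces a second sample and random signs, the contraction principle removes the loss, and a random matrix estimate finishes the argument. The first step requires particular care for SSMM, because the hinge loss of a Gaussian input is unbounded and the inequalities of Hoeffding and McDiarmid do not apply to it.

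In this paper we replace the first three steps by one elementary lemma. The lemma exchanges each centered loss term for a linear Gaussian term inside an expected maximum. It allows an arbitrary function to be added inside the maximum, and a suitable choice of this function yields the tail bound.

Our results, all for independent samples with standard Gaussian inputs, are the following.

- For any fixed $L$-Lipschitz loss, we give a short proof of the excess risk bound with the leading constant of [1] and a confidence term multiplied by $8Lc$, where $c$ is the smaller constraint radius (Theorem 1).
- We show that the statement printed in [1] is false in general, so it cannot be proved without a change. Linear growth in $c$ of the correcting factor is necessary (Proposition 1).
- We prove the printed inequality itself in two ranges (Proposition 2). One is $Lc\le1/8$. The other allows all radii and sample sizes, and includes 95% confidence whenever both dimensions are at least 51.

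## 2. Notations

Matrices are written in bold capitals and belong to $\mathbb R^{m\times d}$. We put $\langle\mathbf W,\mathbf X\rangle=tr(\mathbf W^\top\mathbf X)$, $\{z\}_+=\max(0,z)$ and

$$s=\sqrt m+\sqrt d .$$

The entrywise $\ell_1$, nuclear, Frobenius and operator norms satisfy

$$\|\mathbf W\|_F\le\|\mathbf W\|_*\le\|\mathbf W\|_1,\qquad \langle\mathbf W,\mathbf X\rangle\le\|\mathbf W\|_*\|\mathbf X\|_{op}. \tag{1}$$

A random vector or matrix is *standard Gaussian* if its entries are independent $N(0,1)$ variables. The letter $\mathbf G$ always denotes a standard Gaussian matrix. We use the following classical fact.

**Slepian's lemma [7].** *Let $(A_j)$ and $(B_j)$ be finite centered Gaussian vectors with $\mathbb EA_j^2=\mathbb EB_j^2$ and $\mathbb EA_jA_k\ge\mathbb EB_jB_k$ for all $j,k$. Then $\mathbb P(\max_jA_j>t)\le\mathbb P(\max_jB_j>t)$ for all real $t$.*

## 3. Problem formulation and related works

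Let $(\mathbf X_i,y_i)_{i=1}^n$ be independent copies of $(\mathbf X,y)$, where $\mathbf X$ is standard Gaussian and the label $y\in\{1,-1\}$ may depend on $\mathbf X$ in any way. Let $\ell(z,y)$ be $L$-Lipschitz in $z$, with $L>0$. For SSMM,

$$\ell(z,y)=\{1-y(z+b)\}_+$$

with a fixed offset $b$, and $L=1$. This is the model analyzed in Section 4.3 of [1]. There the bias is eliminated using sample means, after which the centered inputs are treated as independent and standard Gaussian. We return to the effect of the sample means in Section 5.3.

The empirical and expected risks are

$$\tilde R(\mathbf W)=\frac1n\sum_{i=1}^n\ell(\langle\mathbf W,\mathbf X_i\rangle,y_i),\qquad R(\mathbf W)=\mathbb E\,\ell(\langle\mathbf W,\mathbf X\rangle,y),$$

and we write $D=R-\tilde R$. Given $c_0,c_1>0$, let $\tilde{\mathbf W}$ minimize $\tilde R$, and let $\mathbf W^o$ be a fixed minimizer of $R$, over the compact set

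$$\mathcal K=\{\mathbf W:\|\mathbf W\|_1\le c_0,\ \|\mathbf W\|_*\le c_1\}.$$

By Eq. (1), every member of $\mathcal K$ has nuclear norm at most $c=\min(c_0,c_1)$.

Theorem 2 of [1] asserts that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$R(\tilde{\mathbf W})-R(\mathbf W^o)\le\frac{2L\max\big(\frac{c_0}{r\sqrt d},c_1\big)}{\sqrt n}\,s+\sqrt{\frac{\ln(1/\delta)}{2n}}, \tag{2}$$

where $r$ is the rank of $\mathbf W^o$. The proof is in a supplement to [1], which we have not consulted. The setting follows Wimalawarne et al. [3] and Maurer and Pontil [4], the latter of whom assume a loss with values in $[0,1]$. Zhang et al. [5] state an almost identical bound for matrix regression. Their argument uses the inequalities of Hoeffding and McDiarmid, symmetrization, contraction, and Gordon's estimate $\mathbb E\|\mathbf G\|_{op}\le s$ [8,9].

For unbounded losses, the available methods use stronger tools. Kontorovich [10] and Maurer and Pontil [11] extended McDiarmid's inequality to unbounded differences. Nakakita [12] derived concentration for linear classifiers from functional inequalities for the joint law of the label and the label-weighted input. One can also combine the versions of symmetrization and contraction for convex functions of a supremum [13, Lemma 6.3 and Theorem 4.12] with Gaussian concentration. The proof in the next section requires none of these.

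## 4. The proposed proof

We first compare $D$ with a linear Gaussian process, then estimate the norm of a Gaussian matrix, and finally deduce the risk bound.

### 4.1. Gaussian comparison

#### 4.1.1. The lemma

**Lemma 1.** *For every finite nonempty set $\mathcal T$ of matrices and every function $a:\mathcal T\to\mathbb R$,*

$$\mathbb E\max_{\mathbf W\in\mathcal T}\big[a(\mathbf W)+D(\mathbf W)\big]\le\mathbb E\max_{\mathbf W\in\mathcal T}\Big[a(\mathbf W)+\frac{2L}{\sqrt n}\langle\mathbf W,\mathbf G\rangle\Big]. \tag{3}$$

*Proof.* First let $n=1$, with sample $(\mathbf X,y)$. Let $\mathbf U$ attain the maximum on the left, with ties broken in a fixed order. Let $\mathbf V$ have the same law as $\mathbf U$ and be independent of $(\mathbf X,y)$. Then

$$\mathbb Ea(\mathbf U)=\mathbb Ea(\mathbf V),\qquad \mathbb ER(\mathbf U)=\mathbb ER(\mathbf V)=\mathbb E\,\ell(\langle\mathbf V,\mathbf X\rangle,y).$$

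Put $M(\mathbf X)=\max_{\mathcal T}[a(\mathbf W)+2L\langle\mathbf W,\mathbf X\rangle]$. The left side of Eq. (3) equals

$$
\begin{aligned}
&\mathbb E\Big[\tfrac{a(\mathbf U)+a(\mathbf V)}2+\ell(\langle\mathbf V,\mathbf X\rangle,y)-\ell(\langle\mathbf U,\mathbf X\rangle,y)\Big]\\
&\qquad\le\mathbb E\Big[\tfrac{a(\mathbf U)+a(\mathbf V)}2+L|\langle\mathbf U-\mathbf V,\mathbf X\rangle|\Big]
\le\mathbb E\,\frac{M(\mathbf X)+M(-\mathbf X)}2=\mathbb EM(\mathbf X).
\end{aligned}
$$

For the second inequality, insert into $M(\mathbf X)$ whichever of $\mathbf U,\mathbf V$ has the larger inner product with $\mathbf X$, and insert the other into $M(-\mathbf X)$.

For general $n$, write

$$n[a(\mathbf W)+D(\mathbf W)]=na(\mathbf W)+\sum_{i=1}^n\big[R(\mathbf W)-\ell(\langle\mathbf W,\mathbf X_i\rangle,y_i)\big].$$

For $i=1,\dots,n$ in turn, replace the $i$th summand by $2L\langle\mathbf W,\mathbf X_i\rangle$. Given the other samples, the remaining terms form a fixed function of $\mathbf W$. By the case $n=1$, no replacement decreases the expected maximum. Finally, $\sum_i\mathbf X_i$ has the law of $\sqrt n\,\mathbf G$. ∎

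#### 4.1.2. Remarks on the lemma

Replacing one term at a time and testing a maximum at two points come from the proof of the contraction principle [13]. Meir and Zhang [14] gave that proof with an additive function such as $a$. Comparing a data-dependent hypothesis with an independent copy is familiar from information-theoretic risk bounds [15].

The simplification lies in combining these ideas. The independent copy removes the expected risk and also supplies the second test point. Symmetrization and contraction thus become one calculation, without random signs.

### 4.2. The norm of a Gaussian matrix

The next estimate is classical [8,9], and we include the usual comparison argument for completeness.

**Lemma 2.** *For every $\lambda>0$, $\ \mathbb Ee^{\lambda\|\mathbf G\|_{op}}\le e^{\lambda s+\lambda^2/2}$.*

*Proof.* Let $\mathbf G$, $\mathbf g\in\mathbb R^m$, $\mathbf h\in\mathbb R^d$ and $\xi\in\mathbb R$ be independent and standard Gaussian. For unit vectors $\mathbf u,\mathbf v$, put

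$$A_{\mathbf u,\mathbf v}=\mathbf u^\top\mathbf G\mathbf v+\xi,\qquad B_{\mathbf u,\mathbf v}=\mathbf u^\top\mathbf g+\mathbf v^\top\mathbf h.$$

Both have variance 2, and the covariance of $A$ exceeds that of $B$ by $(1-\mathbf u^\top\mathbf u')(1-\mathbf v^\top\mathbf v')\ge0$. Slepian's lemma, applied along increasing finite sets with dense union, shows that $\|\mathbf G\|_{op}+\xi$ is stochastically dominated by $\|\mathbf g\|_2+\|\mathbf h\|_2$. Hence

$$e^{\lambda^2/2}\,\mathbb Ee^{\lambda\|\mathbf G\|_{op}}\le\mathbb Ee^{\lambda\|\mathbf g\|_2}\;\mathbb Ee^{\lambda\|\mathbf h\|_2}.$$

With $\alpha=\sqrt m+\lambda$, the inequality $\|\mathbf g\|_2\le\frac\alpha2+\frac{\|\mathbf g\|_2^2}{2\alpha}$ gives

$$\mathbb Ee^{\lambda\|\mathbf g\|_2}\le e^{\lambda\alpha/2}\Big(1-\frac\lambda\alpha\Big)^{-m/2}=e^{\lambda\alpha/2}\Big(1+\frac\lambda{\sqrt m}\Big)^{m/2}\le e^{\lambda\sqrt m+\lambda^2/2}.$$

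The same bound holds for $\mathbf h$ with $d$ in place of $m$. ∎

### 4.3. Theoretical risk analysis

**Theorem 1.** *In the setting of Section 3, for every $\delta\in(0,1)$, with probability at least $1-\delta$ every empirical minimizer satisfies*

$$R(\tilde{\mathbf W})-R(\mathbf W^o)\le\frac{2Lc}{\sqrt n}\big(\sqrt m+\sqrt d\big)+8Lc\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{4}$$

*Proof.* Define the nonnegative variables

$$S=\max_{\mathbf W\in\mathcal K}\big[D(\mathbf W)-D(\mathbf W^o)\big],\qquad \Gamma=\frac{2L}{\sqrt n}\max_{\mathbf W\in\mathcal K}\langle\mathbf W-\mathbf W^o,\mathbf G\rangle .$$

Since $\tilde R(\tilde{\mathbf W})\le\tilde R(\mathbf W^o)$, the excess risk is at most $S$.

Fix $t\in\mathbb R$. Apply Lemma 1 to a finite set $\mathcal T\subset\mathcal K$ containing $\mathbf W^o$, with $a(\mathbf W^o)=\{t\}_+$ and $a=0$ elsewhere. Subtract the mean-zero variables $D(\mathbf W^o)$ and $\frac{2L}{\sqrt n}\langle\mathbf W^o,\mathbf G\rangle$ inside the respective expectations. As $\mathcal T$ increases to a dense subset of $\mathcal K$, continuity and monotone convergence give $\mathbb E\max(t,S)\le\mathbb E\max(t,\Gamma)$. Equivalently,

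$$\mathbb E\{S-t\}_+\le\mathbb E\{\Gamma-t\}_+.$$

Taking $t=x-1/\lambda$ with $\lambda>0$, we obtain

$$\mathbb P(S\ge x)\le\mathbb E\{1+\lambda(S-x)\}_+\le\mathbb E\{1+\lambda(\Gamma-x)\}_+\le\mathbb Ee^{\lambda(\Gamma-x)}. \tag{5}$$

Put $\sigma=2Lc/\sqrt n$. By Eq. (1), $\Gamma\le\sigma(\|\mathbf G\|_{op}+\zeta)$, where $\zeta=-\langle\mathbf W^o,\mathbf G\rangle/c$ is centered Gaussian with variance at most 1. The Cauchy–Schwarz inequality and Lemma 2 yield

$$\mathbb Ee^{\lambda\Gamma}\le\Big(\mathbb Ee^{2\lambda\sigma\|\mathbf G\|_{op}}\;\mathbb Ee^{2\lambda\sigma\zeta}\Big)^{1/2}\le e^{\lambda\sigma s+2\lambda^2\sigma^2}.$$

With $x=\sigma(s+\eta)$ and $\lambda=\eta/(4\sigma)$, Eq. (5) gives $\mathbb P(S\ge\sigma(s+\eta))\le e^{-\eta^2/8}$. The choice $\eta=\sqrt{8\ln(1/\delta)}$ proves Eq. (4). ∎

Since $c\le c_1$, the first term of Eq. (4) never exceeds that of Eq. (2), whatever the rank of $\mathbf W^o$.

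## 5. Comparison with the published bound

The proof of Theorem 1 is now complete. This section explains why its confidence term differs from that of Eq. (2), and when the difference can be removed.

### 5.1. Necessity of the correction

**Proposition 1.** *Let $m=d=1$ and $c_0=c_1=c$, and use the hinge loss with $b=0$. There is a distribution as in Section 3 such that, for each $c>0$, we have $r=1$ and, for all sufficiently large $n$,*

$$\mathbb P\Big(R(\tilde{\mathbf W})-R(\mathbf W^o)\ge\frac c4-\frac23\Big)>e^{-n}.$$

*Eq. (2) fails for $c=20$, $n=10^4$ and $\delta=e^{-n}$. Moreover, if Eq. (2) is repaired by multiplying its last term by a factor independent of $n$ and $\delta$, that factor must be at least $\sqrt2\,(c/4-2/3)$.*

*Proof.* Let $y=\varepsilon\operatorname{sign}(X)$, where $\varepsilon$ is independent of $X$ and equals $1$ with probability $2/3$ and $-1$ otherwise. Then $R'(0)=-\mathbb E[yX]<0$, so $\mathbf W^o\ne0$ and $r=1$. Counting only the loss on the event $\varepsilon=-1$ gives

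$$R(c)-R(\mathbf W^o)\ge\frac{1+c\sqrt{2/\pi}}3-R(0)\ge\frac c4-\frac23. \tag{6}$$

Consider the event that $y_iX_i>0$ for all $i$ and $|X_1|<1/c$. On this event $\tilde R(w)=\frac1n\sum_i\{1-w|X_i|\}_+$ is strictly decreasing on $[-c,c]$, so its unique minimizer is $c$. The event has probability $(2/3)^n\,\mathbb P(|X|<1/c)$. This exceeds $e^{-n}$ for large $n$, and in particular for $c=20$ and $n=10^4$.

At $\delta=e^{-n}$, the right side of Eq. (2) is $4c/\sqrt n+1/\sqrt2$. For the stated values this is below $1.6$, whereas the lower bound in Eq. (6) exceeds $4.3$. Letting $n\to\infty$ proves the last assertion. ∎

### 5.2. Ranges in which the published bound holds

**Proposition 2.** *In the setting of Section 3, let $\delta\in(0,1)$. Eq. (2) holds as printed, with probability at least $1-\delta$, under either of the following conditions:*

1. *$Lc\le1/8$;*
2. *$\sqrt{8\ln(1/\delta)}\le(\sqrt2-1)s-1$.*

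*Under the second condition, the last term of Eq. (2) can be omitted.*

The first case is immediate from Theorem 1. The second needs a smaller constant in Lemma 1 and is proved in the supplementary material below. It covers $\delta=0.05$ whenever $m,d\ge51$. It also covers $\delta=0.01$ whenever $s\ge17.1$, which includes all four matrix sizes in Table 1 of [1].

### 5.3. Influence of centering

Suppose that the sample means $\bar{\mathbf X}$ and $\bar y$ in Eq. (15) of [1] are kept, so that one minimizes

$$\hat R(\mathbf W)=\frac1n\sum_{i=1}^n\big\{1-y_i(\langle\mathbf W,\mathbf X_i-\bar{\mathbf X}\rangle+\bar y)\big\}_+ .$$

Let $R$ and $\tilde R$ use the hinge loss with $b=\mathbb Ey$. On $\mathcal K$ we have

$$|\hat R-\tilde R|\le\Delta:=c\|\bar{\mathbf X}\|_{op}+|\bar y-b|,$$

so a minimizer of $\hat R$ has excess risk at most $S+2\Delta$. Lemma 2 applies to $\sqrt n\,\bar{\mathbf X}$, and Hoeffding's inequality gives $\mathbb P(|\bar y-b|>t)\le2e^{-nt^2/2}$. Therefore, with probability at least $1-3\delta$, Eq. (4) holds with the additional term

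$$\frac{2c\big(s+\sqrt{2\ln(1/\delta)}\big)+2\sqrt{2\ln(2/\delta)}}{\sqrt n}.$$

For this variant we obtain the same rate, but with larger constants.

Centering does not rescue Eq. (2). In the example above, with $c=20$ and $n=10^4$, consider the event that $y_i=(-1)^i$ and $y_iX_i\in[\frac1{2c},\frac3{4c}]$ for all $i$. The Gaussian density exceeds $0.24$ on $[-1,1]$, so this event has probability greater than $500^{-n}$. On it, $\bar y=0$ and $|\bar X|\le\frac1{8c}$, whence $0<y_i(X_i-\bar X)<1/c$ for all $i$. The minimizer is again $c$, with excess risk above $4.3$. At $\delta=500^{-n}$, the right side of Eq. (2) is below $2.6$.

## 6. Conclusion

We have proved the excess risk bound for SSMM with Gaussian inputs and a fixed offset, retaining the published leading constant and correcting the confidence term. A single comparison lemma does the work usually divided among symmetrization, contraction and concentration. A one-dimensional example shows that the correction has the right order in the constraint radius.

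Two questions remain for future work. One is to find the best constant in Lemma 1 for Gaussian inputs. The other is whether empirical centering can be handled without increasing the leading constant.

## Supplementary material

*Proof of Proposition 2 under the second condition.* This argument is not needed for Theorem 1. It uses random signs, and is related to the comparisons between balanced and independent signs in [6,19].

For $\mathbf W,\mathbf W'\in\mathcal K$ we have

$$|R(\mathbf W)-R(\mathbf W')|\le L\,\mathbb E|\langle\mathbf W-\mathbf W',\mathbf X\rangle|\le L\|\mathbf W-\mathbf W'\|_F\le2Lc.$$

Thus the excess risk is always at most $2Lcs/\sqrt n$ when $n\le s^2$. Assume from now on that $n>s^2$.

Take $2n$ independent samples and put $f_j(\mathbf W)=\ell(\langle\mathbf W,\mathbf X_j\rangle,y_j)$. Let $\varepsilon_1,\dots,\varepsilon_{2n}$ be independent uniform signs, independent of the samples. Each sign value occurs at least $q=n-\frac12|\sum_j\varepsilon_j|$ times, and

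$$\theta:=\frac{\mathbb Eq}n\ge1-\frac1{\sqrt{2n}}\ge1-\frac1{\sqrt2\,s}>0. \tag{7}$$

Fix $\mathcal T$ and $a$ as in Lemma 1. For a random function $F$, write $\Phi(F)=\mathbb E\max_{\mathcal T}(a+F)$.

Given the signs, keep $q$ terms of $\sum_j\varepsilon_jf_j$ that have a negative sign, and replace every other $f_j$ by its mean $R$. Jensen's inequality and a relabeling of the samples give the first inequality in

$$\Phi\Big(\sum_j\varepsilon_jf_j\Big)\ge\Phi\Big(\sum_{i\in I}(R-f_i)+R\sum_j\varepsilon_j\Big)\ge\Phi(\theta nD).$$

Here, given the signs, $I$ is a uniformly random $q$-element subset of $\{1,\dots,n\}$, independent of the samples. The second inequality is Jensen's again, averaging over the signs and $I$ with the samples fixed.

For any function $a'$ on $\mathcal T$, let $\mathbf U$ and $\mathbf V$ maximize $a'+f_j$ and $a'-f_j$. The sum of these two maxima is at most

$$a'(\mathbf U)+a'(\mathbf V)+L|\langle\mathbf U-\mathbf V,\mathbf X_j\rangle|\le\max_{\mathcal T}\big(a'+L\langle\cdot,\mathbf X_j\rangle\big)+\max_{\mathcal T}\big(a'-L\langle\cdot,\mathbf X_j\rangle\big).$$

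Conditioning on everything except $\varepsilon_j$, we may therefore replace each $\varepsilon_jf_j$ in turn by $\varepsilon_jL\langle\cdot,\mathbf X_j\rangle$ without decreasing $\Phi$. Hence

$$\Phi(\theta nD)\le\Phi\big(L\sqrt{2n}\,\langle\cdot,\mathbf G\rangle\big).$$

Since $a$ is arbitrary, Eq. (3) holds with $\sqrt2/\theta$ in place of 2. The proof of Theorem 1 now applies with $\sigma=\sqrt2Lc/(\theta\sqrt n)$. With probability at least $1-\delta$, the excess risk is at most

$$\frac{\sqrt2Lc}{\theta\sqrt n}\Big(s+\sqrt{8\ln(1/\delta)}\Big)\le\frac{\sqrt2Lc}{\theta\sqrt n}\big(\sqrt2\,s-1\big)\le\frac{2Lcs}{\sqrt n},$$

by the second condition and Eq. (7). ∎

## Acknowledgments

Two devices in the proof of Theorem 1 come from earlier work. The use of additive constants to compare convex functions of suprema appears, for Gaussian processes, in Vitale [16]. The passage from the functions $\{z-t\}_+$ to tail bounds is used by Panchenko [17] and Bentkus [18].
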